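# The Cost of Increasing Noises in Differentially Private Bipartite Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurate the differentially private bipartite consensus algorithm of Wang, Ke and Zhang can be made by tuning its step-sizes and Laplace noise scales. The graph is undirected, connected and structurally balanced. The step-sizes are positive, deterministic and shared by all agents, and privacy is pure $\epsilon$-differential privacy over the infinite horizon. Accuracy is measured by the variance of the consensus value relative to that of one-shot Laplace perturbation. In the worst case over graphs whose largest and smallest degrees have ratio $\kappa$, we show that the best relative variance with nondecreasing noises is $\Theta(\kappa^3)$ if the agents share a noise scale, and $\Theta(\kappa)$ if each has its own. These lower bounds allow arbitrarily long steps. Requiring nonincreasing step-sizes instead gives the same two orders. Without either requirement, the orders become $\Theta(\kappa^2)$ and $\Theta(1)$. They are attained by finitely many Chebyshev steps, after which the noise scale may still grow as $k^\gamma$ with $0\le\gamma<1/2$. One explicit family of $N$-agent signed networks realizes all the lower bounds. On it, the algorithm's optimal variance at a fixed privacy level is of order $N^2$ with a shared nondecreasing noise scale, and of order $1/N$ without restrictions.

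## I. Introduction

Consensus protocols let a group of agents agree on a quantity by local communication. When some of the interactions are competitive, the network is described by a signed graph. The natural goal is then bipartite consensus, in which two camps reach values of equal modulus and opposite sign [1]. The initial states may be opinions or locations that the agents wish to conceal, and differential privacy [2] limits what the messages reveal about them.

The first differentially private consensus algorithms used a constant step-size and geometrically decaying Laplace noises [3], [4]. Nozari, Tallapragada and Cortés [4] showed that exact averaging is incompatible with privacy. They also showed that the best member of their family perturbs each initial state once. For $N$ agents, adjacency bound $\delta$ and privacy level $\epsilon$, this gives the variance $2\delta^2/(N\epsilon^2)$.

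Wang, Ke and Zhang [5] proposed an algorithm in which an agent combines its own unperturbed state with its neighbors' perturbed states. With decreasing step-sizes, it converges and remains private even when the noises increase. Related mechanisms are used in distributed optimization [6] and in consensus with delays [7].

The design rules in [5] are sufficient conditions for power-law schedules, and they leave two questions open. What is the best accuracy that any schedule can give? How much of it is lost by insisting that the noises increase?

This paper answers both questions, up to absolute constants, in the worst case over graphs with a given ratio $\kappa$ of largest to smallest degree. The degrees matter because an agent forgets its initial state at a speed proportional to its degree, while one step-size has to serve all agents. Let $R$ be the variance of the consensus value divided by $2\delta^2/(N\epsilon^2)$. The contributions are as follows.

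- Lower bounds are proved for nondecreasing noises and arbitrary positive step-sizes. The worst-case value of $R$ is at least of order $\kappa^3$ for a common noise scale, and at least of order $\kappa$ for individual scales. The same bounds hold for nonincreasing step-sizes and arbitrary noise schedules. Power-law schedules attain these orders.

- A design is constructed whose step-sizes and noises oscillate for $O(\kappa^{5/8})$ rounds and then follow power laws. On every connected, structurally balanced graph it gives $R\le1800$ with individual scales. With a common scale, it is within the factor $1800$ of the best common-scale design for that graph.

- An explicit family of networks with weights $\pm1$ shows that all these orders are tight. On it, the variance of every design with a common nondecreasing scale can be reduced by a factor of order $N^3$, without changing the update law or the privacy level.

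The closest lower bound known to us is that of [7], which keeps the contribution of the first messages only. Without delay it is proportional to the square of the first step-size, so it can be made arbitrarily small by the choice of schedule. The optimality result of [4] concerns constant gains and geometric noises. The bounds here hold over all schedules in the stated classes. They are bounds for the update law of [5]: one-shot perturbation is a different algorithm, and our design matches its variance only up to a constant.

Several tools come from earlier work. Cube-root allocation of Laplace noise over iterations appears in [8]. Chebyshev step-sizes go back to Young [9], and we use an ordering of the type introduced by Lebedev and Finogenov [10]; see also [11]. Lemma 3.4 is a weighted variant of the Coppersmith–Rivlin inequality [12], combined with Chebyshev extrapolation as in [13].

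Section II states the problem. Section III contains the lower bounds and the designs. Section IV evaluates the bounds on an example, and Section V concludes.

*Notation.* $\mathrm{Lap}(0,b)$ has density $e^{-|t|/b}/(2b)$ and variance $2b^2$. The vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. $T_n$ is the Chebyshev polynomial with $T_n(\cos\varphi)=\cos n\varphi$. Sums over $k$ start at $0$ unless stated otherwise, and empty products equal $1$. An absolute constant depends on no parameter of the problem.

## II. Preliminaries and Problem Formulation

### A. Graph theory

Let $\mathcal G$ be a signed graph on $N\ge2$ agents, with symmetric adjacency matrix $\mathcal A=(a_{ij})$ and $a_{ii}=0$. The degree of agent $i$ is $c_i=\sum_j|a_{ij}|$, and the Laplacian is $\mathcal L=\mathrm{diag}(c_1,\dots,c_N)-\mathcal A$.

**Assumption 2.1.** $\mathcal G$ is connected and structurally balanced. The latter means that $S\mathcal AS=(|a_{ij}|)$ for some $S=\mathrm{diag}(s_1,\dots,s_N)$ with $s_i\in\{1,-1\}$.

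This assumption is in force throughout. The matrix $\mathcal L_S=S\mathcal LS$ is then the Laplacian of a connected unsigned graph. Its kernel is spanned by $\mathbf 1$, and its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2c_{\max}$. We describe the spread of the degrees by
$$
\kappa=\frac{c_{\max}}{c_{\min}},\qquad
\mu=\frac1N\sum_i\frac{c_i^2}{c_{\min}^2},\qquad
\nu=\frac1N\sum_i\frac{c_{\min}^2}{c_i^2}.
$$
Note that $1\le\mu\le\kappa^2$.

### B. Problem formulation

Agent $i$ has a state $x_i(k)\in\mathbb R$ and broadcasts a message $y_i(k)$ at each time $k\ge0$. The initial state $x(0)\in\mathbb R^N$ is deterministic.

**Definition 2.1** (Bipartite consensus). Mean-square bipartite consensus is achieved if, for every $x(0)$, there is a square-integrable random variable $x^\star$ such that $x_i(k)\to s_ix^\star$ in mean square for all $i$. Almost-sure bipartite consensus is defined in the same way.

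### C. Differential privacy

The attacker observes the whole sequence $y=(y(k))_{k\ge0}$. Fix $\delta,\epsilon>0$. Two initial states are $\delta$-adjacent if they differ in one coordinate only, and by at most $\delta$.

**Definition 2.2** (Differential privacy [4], [5]). An algorithm is $\epsilon$-differentially private if $\mathbb P_{x(0)}\{y\in\mathcal O\}\le e^\epsilon\,\mathbb P_{x'(0)}\{y\in\mathcal O\}$ for all $\delta$-adjacent $x(0),x'(0)$ and all Borel sets $\mathcal O$.

**Definition 2.3** (Relative variance). For an $\epsilon$-differentially private algorithm that achieves mean-square bipartite consensus, let
$$
R=\frac{N\epsilon^2}{2\delta^2}\,\mathrm{Var}(x^\star).
$$

**Problems of interest:**

- How small can $R$ be for the algorithm of [5] if the noises never decrease, or if the step-sizes never increase?
- How small can it be without these requirements, and which schedules attain the optimal orders?

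## III. Main Result

This section first reduces the design problem to a problem about polynomials. It then proves the lower bounds and constructs matching designs.

### A. Algorithm

The algorithm of [5], with agent-dependent noise scales allowed, is
$$
\begin{aligned}
y_i(k)&=x_i(k)+\omega_i(k),\\
x_i(k+1)&=x_i(k)-\alpha(k)\sum_j|a_{ij}|\big(x_i(k)-\mathrm{sgn}(a_{ij})y_j(k)\big),
\end{aligned}\tag{1}
$$
where the noises $\omega_i(k)\sim\mathrm{Lap}(0,b_i(k))$ are independent.

A *design* is a choice of deterministic numbers $\alpha(k)>0$ and $b_i(k)>0$, which may depend on the whole graph. It is *admissible* if (1) is $\epsilon$-differentially private and achieves mean-square bipartite consensus. It has a *common scale* if $b_i(k)=b(k)$ for all $i$, as in [5]. It has *nondecreasing noises* if $b_i(k+1)\ge b_i(k)$ for all $i$ and $k$. Define
$$
P_k(c)=\prod_{l<k}\big(1-\alpha(l)c\big),\qquad
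\Phi_i=\sum_k\alpha^2(k)b_i^2(k).
$$

### B. Convergence and privacy analysis

The first two lemmas follow the calculations in [5]. We include the proofs because the lower bounds need the necessity statements, with no restriction on the step-sizes.

**Lemma 3.1.** If (1) achieves mean-square bipartite consensus, then $\sum_k\alpha(k)=\infty$ and
$$
\mathbb Ex^\star=\frac1N\sum_is_ix_i(0),\qquad
\mathrm{Var}(x^\star)=\frac2{N^2}\sum_ic_i^2\Phi_i<\infty.\tag{2}
$$
Conversely, if $\alpha(k)\to0$, $\sum_k\alpha(k)=\infty$ and all $\Phi_i$ are finite, then (1) achieves mean-square and almost-sure bipartite consensus.

*Proof:* Put $\bar z(k)=\mathbf 1^TSx(k)/N$, $\Pi=I-\mathbf 1\mathbf 1^T/N$ and $e(k)=\Pi Sx(k)$. By (1),
$$
\begin{aligned}
\bar z(k+1)&=\bar z(k)+\frac{\alpha(k)}N\sum_is_ic_i\omega_i(k),\\
e(k+1)&=(I-\alpha(k)\mathcal L_S)e(k)+\alpha(k)\Pi S\mathcal A\omega(k).
\end{aligned}
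$$
Mean-square consensus gives $\bar z(k)\to x^\star$ in mean square, which proves (2).

Suppose that $\sum_k\alpha(k)<\infty$, and choose $m$ with $\lambda_N\sum_{k>m}\alpha(k)\le1/2$. All eigenvalues of $\prod_{m<l<k}(I-\alpha(l)\mathcal L_S)$ are then at least $1/2$. By independence,
$$
\mathbb E\|e(k)\|^2\ge\tfrac14\alpha^2(m)\,\mathbb E\|\Pi S\mathcal A\omega(m)\|^2,\qquad k>m.
$$
Every column of $S\mathcal A$ has both a zero and a nonzero entry, so $\Pi S\mathcal A\ne0$. The right side is therefore positive, contradicting consensus.

For the converse, $\bar z(k)$ is a martingale bounded in $L^2$, so it converges in both senses. For large $k$,
$$
\mathbb E\big[\|e(k+1)\|^2\mid\omega(l),\,l<k\big]
\le(1-\lambda_2\alpha(k))^2\|e(k)\|^2+2\|\mathcal A\|^2\alpha^2(k)\sum_ib_i^2(k).\tag{3}
$$
The last term is summable. By the Robbins–Siegmund theorem [14], $\|e(k)\|^2$ converges and $\sum_k\alpha(k)\|e(k)\|^2<\infty$ almost surely. Hence $e(k)\to0$ almost surely. The same argument applied to $\mathbb E\|e(k)\|^2$ gives convergence in mean square. $\square$

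**Lemma 3.2.** Algorithm (1) is $\epsilon$-differentially private if and only if $\delta\sum_k|P_k(c_i)|/b_i(k)\le\epsilon$ for every $i$.

*Proof:* By (1), $x_i(k)$ equals $P_k(c_i)x_i(0)$ plus a function of the messages before time $k$. The density of $(y(0),\dots,y(n))$ is
$$
\prod_{k\le n}\prod_i\frac1{2b_i(k)}\exp\Big(-\frac{|y_i(k)-x_i(k)|}{b_i(k)}\Big).
$$
Add $\delta'\in[-\delta,\delta]$ to $x_i(0)$ and keep the messages fixed. The logarithm of the ratio of the old density to the new one is
$$
\sum_{k\le n}\frac{|\omega_i(k)-\delta'P_k(c_i)|-|\omega_i(k)|}{b_i(k)}
\le\delta\sum_{k\le n}\frac{|P_k(c_i)|}{b_i(k)}.
$$
This proves sufficiency on finite horizons, and the monotone class theorem extends it to all Borel sets. For $\delta'=\delta$, equality holds on the set of messages where $\omega_i(k)P_k(c_i)\le0$ for all $k\le n$. This set has positive probability, which proves necessity. $\square$

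Multiplying the weights by a positive constant and dividing the step-sizes by it leaves (1) unchanged. We may also measure the noise scales in units of $\delta/\epsilon$. **From now on, $c_{\min}=1$ and $\delta=\epsilon$.** The privacy condition and the relative variance become
$$
\sum_k\frac{|P_k(c_i)|}{b_i(k)}\le1\quad\text{for all }i,
\qquad R=\frac1N\sum_ic_i^2\Phi_i.\tag{4}
$$
For a common scale we write $\Phi_i=\Phi$, so that $R=\mu\Phi$.

**Lemma 3.3.** Consider an admissible design and an agent $i$. Put $\Delta_k=\alpha(k)c_i|P_k(c_i)|$ and $D_m=\sum_{k\ge m}\Delta_k$. Then $D_0<\infty$, $P_k(c_i)\to0$, and $|P_k(c_i)|\le D_m$ for $k\ge m$. Moreover, for every $m$,
$$
c_i^2\Phi_i\ge\Big(\sum_k\Delta_k^{2/3}\Big)^3
\ge P_m^2(c_i)\max\Big\{1,\frac1{c_i\sup_{k\ge m}\alpha(k)}\Big\}.\tag{5}
$$

*Proof:* We have
$$
\Delta_k^{2/3}=\big(c_i^2\alpha^2(k)b_i^2(k)\big)^{1/3}\big(|P_k(c_i)|/b_i(k)\big)^{2/3}.
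$$
Hölder's inequality and (4) give the first inequality in (5). In particular, $D_0<\infty$.

Since $\Delta_k=|P_{k+1}(c_i)-P_k(c_i)|$, the sequence $P_k(c_i)$ converges. Its limit is $0$, because $\sum_k\alpha(k)=\infty$ while $\sum_k\Delta_k<\infty$. Hence $|P_k(c_i)|\le D_m$ for $k\ge m$.

It follows that $\Delta_k\le qD_m$ for $k\ge m$, where $q=\min\{1,c_i\sup_{k\ge m}\alpha(k)\}$. Therefore $\sum_k\Delta_k^{2/3}\ge q^{-1/3}D_m^{2/3}$, which gives the second inequality. $\square$

**Theorem 3.1.** Every admissible design has $R\ge1$. An admissible design with a common scale has $R\ge\mu$, and it has $R\ge\mu\kappa$ if $\alpha(k)\le1/c_{\max}$ for all $k$.

*Proof:* Take $m=0$ in (5). Apply it to all agents for the first bound, and to an agent of degree $1$ for the other two. $\square$

**Remark 3.1.** Lower bounds on $R$ also restrict the $(s,r)$-accuracy of [5]. The error $X=x^\star-\mathbb Ex^\star$ is a sum of independent Laplace variables, so $\mathbb EX^4\le6(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P\{X^2>\mathrm{Var}(x^\star)/4\}\ge3/32$. Thus $\mathbb P\{|X|\le r\}\ge1-s$ with $s<3/32$ requires $r^2\ge\mathrm{Var}(x^\star)/4$.

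### C. Lower bounds for monotone schedules

The factor $\kappa$ in Theorem 3.1 was obtained for short steps. This subsection examines whether long steps can remove it. We begin with individual scales.

**Theorem 3.2.** Every admissible design with nondecreasing noises has $R\ge\sqrt{\mu\nu}$.

*Proof:* Let $B=\sum_k\alpha^2(k)$. By (4), $b_i(k)\ge b_i(0)\ge1$. Hence $\Phi_i\ge B$ and $R\ge\mu B$.

In the notation of Lemma 3.3, $D_0\ge1$ and $\sum_k\Delta_k^2\le c_i^2BD_0^2$. By Hölder's inequality and (5),
$$
D_0^4\le\Big(\sum_k\Delta_k^{2/3}\Big)^3\sum_k\Delta_k^2\le c_i^4\Phi_iBD_0^2.
$$
Thus $c_i^2\Phi_i\ge1/(c_i^2B)$, and so $R\ge\nu/B$. Multiplying the two bounds on $R$ proves the theorem. $\square$

For a common scale, we use the fact that the same polynomials $P_k$ must be small at many degrees. Call a set $\mathcal C\subset[1,K]$ *$K$-dense* if it meets every closed subinterval of $[1,K]$ of length $1$.

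We need two classical facts [15]. Let $G$ be a real polynomial of degree at most $d$, and let $\|G\|_\infty=\max_{[1,K]}|G|$. The inequality of V. A. Markov and the extremal property of $T_d$ give, for $r\ge1$ and $t\ge0$,
$$
\|G^{(r)}\|_\infty\le\frac1{r!}\Big(\frac{2d^2}{K-1}\Big)^r\|G\|_\infty,
\qquad
|G(-t)|\le\|G\|_\infty\exp\Big(2d\sqrt{\frac{1+t}{K-1}}\Big).\tag{6}
$$

**Lemma 3.4.** There is an absolute constant $C_1>0$ with the following property. Let $\mathcal C$ be $K$-dense, and let $n$ be an integer with $\sqrt K\le n\le K/100$. If a real polynomial $Q$ of degree at most $n$ satisfies $|Q(c)|\le Hc^2$ on $\mathcal C$, then
$$
|Q(-t)|\le H\exp\Big(C_1\big(n^2/K+n\sqrt{t/K}\big)\Big),\qquad t\ge0.
$$

*Proof:* Note that $K\ge10^4$. Put $m=\lceil\sqrt K\rceil\le n$ and
$$
F(c)=\frac{K\big(1-T_m(1-2c/K)\big)}{2m^2c}.
$$
This is a polynomial of degree $m-1$ with $0\le F(c)\le1/c$ on $(0,K]$. Also $F(-t)\ge1$ for $t\ge0$, because $T_m(1+u)\ge1+m^2u$ for $u\ge0$. So $G=QF^2$ has degree at most $3n$, satisfies $|G|\le H$ on $\mathcal C$, and has $|G(-t)|\ge|Q(-t)|$.

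Let $r=\lceil1100n^2/K\rceil$, so that $2r\le K-1$. Any $x\in[1,K]$ lies in some interval $[p,p+2r]\subset[1,K]$. Choose
$$
\xi_j\in\mathcal C\cap[p+2j-2,\,p+2j-1],\qquad j=1,\dots,r.
$$
Then $|\xi_i-\xi_j|\ge|i-j|$ and $|x-\xi_j|\le2r$. The Lagrange interpolant of $G$ at these nodes is bounded at $x$ by
$$
H\sum_{j=1}^r\frac{(2r)^{r-1}}{(j-1)!\,(r-j)!}=H\frac{(4r)^{r-1}}{(r-1)!}\le\frac{(4e)^r}4H.
$$
By (6) and $r!\ge(r/e)^r$, the interpolation error at $x$ is at most
$$
\frac{(2r)^r}{r!}\|G^{(r)}\|_\infty
\le\Big(\frac{72e^2n^2}{Kr}\Big)^r\|G\|_\infty\le\frac12\|G\|_\infty.
$$
Hence $\|G\|_\infty\le(4e)^rH$. The second inequality in (6) finishes the proof, since $1\le n/\sqrt K\le n^2/K$. $\square$

The following theorem is the main lower bound.

**Theorem 3.3.** There is an absolute constant $\eta_1>0$ with the following property. Suppose that $2\le K\le\kappa$ and that the degrees lying in $[1,K]$ form a $K$-dense set. Then every admissible design with a common nondecreasing scale satisfies
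$$
R\ge\eta_1\mu K.
$$

*Proof:* Let $\mathcal C$ be this set of degrees, and write $\Phi=\theta^2K$ with $\theta>0$. Put
$$
C_2=\frac{2+6C_1e^{4C_1}}{\ln2},\qquad
\theta_0=\min\Big\{\frac{e^{-4C_1}}{500},\frac1{200C_2}\Big\}.
$$
We assume $\theta\le\theta_0$ and derive a contradiction, which proves the theorem with $\eta_1=\theta_0^2$. Theorem 3.1 gives $\Phi\ge1$, so $K\ge500^2$. Define
$$
H=\max\Big\{\frac1{nc^2}\sum_{k<n}|P_k(c)|:\ c\in\mathcal C,\ n\in\mathbb Z,\ \sqrt K\le n\le\frac K{100}\Big\}.
$$
A large $H$ permits more long steps, but it also forces more noise. The three steps below show that these effects cancel.

**Step 1: There are few long steps.** For each $n$ in the above range, Lemma 3.4 gives
$$
\frac1n\sum_{k<n}P_k(-t)\le H\exp\Big(C_1\big(n^2/K+n\sqrt{t/K}\big)\Big),\qquad t\ge0.\tag{7}
$$
Taking $t=0$ and $n=\lceil\sqrt K\rceil$ yields $H\ge e^{-4C_1}$. In particular, $\theta\le H/500$.

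Now let $n$ be an integer with $\sqrt K\le n\le K/200$, and let $0<\tau\le K/n^2$. Then $1\le n^2/K\le n/\sqrt{K\tau}$. The numbers $P_k(-1/\tau)=\prod_{l<k}(1+\alpha(l)/\tau)$ are positive and increase with $k$. So (7), with $2n$ in place of $n$, gives
$$
P_n(-1/\tau)\le2H\exp\big(6C_1n/\sqrt{K\tau}\big).
$$
Each step with $\alpha(l)\ge\tau$ contributes a factor of at least $2$ to the left side. Take logarithms, and use $\ln(2H)\le2H$ and $1\le e^{4C_1}H$. We obtain
$$
\#\{k<n:\alpha(k)\ge\tau\}\le\frac{C_2Hn}{\sqrt{K\tau}}.\tag{8}
$$

**Step 2: Some agent still depends on its initial state when the noise is already large.** Let $(c,n_0)$ attain the maximum defining $H$, and put $h=Hc^2$. Thus $\sum_{k<n_0}|P_k(c)|=hn_0$. Since $b$ is nondecreasing, (4) gives
$$
b(k)\ge\sum_{l\le k}|P_l(c)|\quad\text{for all }k.\tag{9}
$$
Let $m<n_0$ be the first index with $\sum_{l\le m}|P_l(c)|\ge hn_0/2$. For $k\ge m$ we have $b(k)\ge hn_0/2$, and hence
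$$
\alpha(k)c\le\frac{c\sqrt\Phi}{b(k)}\le\frac{2\theta}{H}<1.
$$
So $|P_k(c)|$ is nonincreasing for $k\ge m$. The choice of $m$ gives $\sum_{m\le k<n_0}|P_k(c)|\ge hn_0/2$, and therefore $|P_m(c)|\ge h/2$.

By Lemma 3.3, there is a first $m'>m$ with $|P_{m'}(c)|<h/4$. Let $\mathcal K=\{m,\dots,m'-1\}$. Then
$$
\sum_{k\in\mathcal K}\alpha(k)\ge\frac1{2c},\qquad
\sum_{k\in\mathcal K}\frac1{b(k)}\le\frac4h,\qquad
b(k)\ge\frac h4(n_0+k+1)\quad(k\in\mathcal K).\tag{10}
$$
The first inequality holds because $1-c\sum_{\mathcal K}\alpha(k)\le\prod_{\mathcal K}(1-\alpha(k)c)<1/2$. The second follows from (4). For the third, (9) gives $b(k)\ge hn_0/2+(k-m)h/4$, and $n_0\ge m+1$.

**Step 3: The steps in $\mathcal K$ cannot add up to $1/(2c)$.** Define the nonincreasing thresholds $\tau_k=4c\Phi/b^2(k)$. The steps above their thresholds satisfy
$$
\sum_{k:\,\alpha(k)>\tau_k}\alpha(k)\le\sum_k\frac{\alpha^2(k)}{\tau_k}=\frac1{4c}.
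$$
By (10),
$$
\tau_k\le\frac{64\theta^2K}{H^2c^3(n_0+k+1)^2},\qquad k\in\mathcal K.\tag{11}
$$
Hence the sum of $\tau_k$ over $k\in\mathcal K$ with $k\ge K/400$ is at most $25600\,\theta^2/(H^2c^3)\le1/(8c)$. Consequently,
$$
\sum_{k\in\mathcal K'}\alpha(k)\ge\frac1{8c},\qquad
\mathcal K'=\{k\in\mathcal K:\ k<K/400,\ \alpha(k)\le\tau_k\}.\tag{12}
$$

Fix $\tau>0$ such that $\{k\in\mathcal K':\alpha(k)\ge\tau\}$ is nonempty, and let $k^*$ be the largest element of this set. Then $\tau\le\tau_{k^*}\le\tau_m$. Put $n=\max\{k^*+1,\lceil\sqrt K\rceil\}$. We have $\sqrt K\le n\le K/200$ and $n\le n_0+k^*+1$. So (11) gives $\tau n^2\le K$, and (8) applies. Since the thresholds are nonincreasing,
$$
n\le n_0+(k^*-m+1)\le n_0+\#\{k\in\mathcal K:\tau_k\ge\tau\}.
$$
Integrating over $\tau$, and using $b(m)\ge hn_0/2$ and (10), we get
$$
\begin{aligned}
\sum_{k\in\mathcal K'}\alpha(k)
&=\int_0^{\tau_m}\#\{k\in\mathcal K':\alpha(k)\ge\tau\}\,\mathrm d\tau\\
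&\le\frac{2C_2H}{\sqrt K}\Big(n_0\sqrt{\tau_m}+\sum_{k\in\mathcal K}\sqrt{\tau_k}\Big)\\
&=4C_2H\theta\sqrt c\,\Big(\frac{n_0}{b(m)}+\sum_{k\in\mathcal K}\frac1{b(k)}\Big)
\le\frac{24C_2\theta}{c^{3/2}}<\frac1{8c}.
\end{aligned}
$$
This contradicts (12). $\square$

**Remark 3.2.** Suppose only that $b(l)\le\rho\,b(k)$ for all $l\le k$. The running maximum of $b$ satisfies (4) and increases $\Phi$ by a factor of at most $\rho^2$. The same proof then gives $R\ge\eta_1\mu K/\rho^2$. So on these graphs, a common-scale design with $R=O(\mu)$ must let its noise scale fall by a factor of order at least $\sqrt K$. The constant $\eta_1$ produced by the proof is very small, and we have not optimized it.

Next, we leave the noises free and restrict the step-sizes.

**Theorem 3.4.** There is an absolute constant $\eta_2>0$ with the following property. Consider an admissible design with nonincreasing step-sizes, and agents $i,j$ with $c_i=1$ and $2\le c_j\le3$. Then, for every agent $l$,
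$$
\max\{\Phi_i,\Phi_j,\Phi_l\}\ge\eta_2c_l.
$$
In particular, if such an agent $j$ exists and the scale is common, then $R\ge\eta_2\mu\kappa$.

*Proof:* Write $c=c_l$. Since $\Phi_i\ge1$, we may assume that $c$ is so large that $3c^{-1/4}\ln c\le1/6$. We may also assume $\Phi_l\le c$. Then (5) gives $|P_k(c)|\le c^{3/2}$ for all $k$.

The steps with $\alpha(k)c\ge4$ come first, and each multiplies $|P_k(c)|$ by at least $3$. So their number $m$ is at most $\frac32\ln c$. If $m\ge2$, then $(\alpha(1)c-1)^2\le|P_2(c)|\le c^{3/2}$, and thus $\alpha(1)\le2c^{-1/4}$. In all cases,
$$
\sum_{1\le k<m}\alpha(k)\le3c^{-1/4}\ln c\le\tfrac16.
$$
At least one of $|1-\alpha(0)|$ and $|1-\alpha(0)c_j|$ is $1/3$ or more. Hence $|P_m(c_p)|\ge1/6$ for some $p\in\{i,j\}$. Since $\alpha(k)<4/c$ for $k\ge m$, (5) gives $\Phi_p\ge c/(144c_p^3)\ge c/3888$. $\square$

### D. Design of the step-size and the noise parameters

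Fix $a\ge2$ and $0\le\gamma<1/2$, and put $\Gamma=6a/(1-2\gamma)$. For a parameter $\ell\ge1$, consider the power laws
$$
\bar\alpha(k)=\frac a{k+a\ell},\qquad
\bar b(k)=2\ell\Big(1+\frac k{a\ell}\Big)^\gamma,\tag{13}
$$
which are of the type used in [5]. Let $\bar P_k(c)=\prod_{l<k}(1-\bar\alpha(l)c)$. All designs below end with (13), up to constant factors in the noise scales. So by Lemma 3.1 they achieve unbiased mean-square and almost-sure bipartite consensus.

**Lemma 3.5.** We have $\sum_k\bar\alpha^2(k)\bar b^2(k)\le\Gamma\ell$, and $\sum_k|\bar P_k(c)|\le2\ell/c$ for $1\le c\le\ell$.

*Proof:* The first sum equals
$$
4\sum_k\Big(1+\frac k{a\ell}\Big)^{2\gamma-2}\le4+\frac{4a\ell}{1-2\gamma}\le\Gamma\ell.
$$
For the second, note that $\bar P_k(c)\ge0$ and
$$
(ac-1)\bar P_k(c)=(k+a\ell-1)\bar P_k(c)-(k+a\ell)\bar P_{k+1}(c).
$$
Summing over $k$ gives $\sum_k\bar P_k(c)\le(a\ell-1)/(ac-1)\le2\ell/c$. $\square$

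**Theorem 3.5.**

(a) There are admissible designs with decreasing step-sizes and nondecreasing noises such that $R\le\Gamma\mu\kappa$ with a common scale, and $R\le\Gamma\kappa$ with individual scales.

(b) Let $\ell\ge1$, and suppose that at most $\ell$ distinct degree values exceed $\ell$. Then some admissible design with a common nondecreasing scale has $R\le3\Gamma\mu\ell$.

*Proof:* (a) Take $\ell=\kappa$ and $\alpha=\bar\alpha$, with $b_i=\bar b$ or $b_i=\bar b/c_i$, respectively. Lemma 3.5 gives the privacy condition in (4) and both bounds.

(b) Let $d_0>\dots>d_{m-1}$ be the degree values above $\ell$. Take $\alpha(k)=1/d_k$ and $b(k)=3\ell$ for $k<m$. Continue with $\alpha(m+k)=\bar\alpha(k)$ and $b(m+k)=\frac32\bar b(k)$.

For every agent, $0\le P_k(c_i)\le1$ for $k\le m$, and $P_m(c_i)=0$ if $c_i>\ell$. So $\sum_k|P_k(c_i)|\le m+2\ell\le3\ell$, and the privacy condition holds. Finally, $\Phi\le9m+\frac94\Gamma\ell\le3\Gamma\ell$, since $\Gamma\ge12$. $\square$

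**Remark 3.3.** Suppose that each of the degrees $1,\dots,K$ occurs, together with at most $K$ distinct larger ones. By Theorems 3.3 and 3.5(b), the best $R$ with a common nondecreasing scale is $\Theta(\mu K)$, however large $\kappa$ is. On a star with unit weights, part (b) applies with $\ell=1$. Hence the density condition in Theorem 3.3 cannot be dropped.

To remove the factor $\kappa$, we use Chebyshev cycles $\mathbf v_n$ of length $n=1,2,4,\dots$. Let $\mathbf v_1=(2)$. Obtain $\mathbf v_{2n}$ from $\mathbf v_n$ by replacing each entry $v$ with the ordered pair
$$
(v^-,v^+),\qquad v^\pm=2v\pm2\sqrt{v^2-v}.
$$

**Lemma 3.6.** Let $\mathbf v_n=(v_1,\dots,v_n)$ and $x=\sin^2\varphi$. Then

1. $\prod_{p=1}^n(1-v_px)=\cos2n\varphi$;
2. $|\prod_{p\le k}(1-v_px)|\le1$ and $v_l|\prod_{l<p\le k}(1-v_px)|\le2n^2$ for $1\le l\le k\le n$;
3. $\sum_pv_p^{2/3}\le1.19\,(2n)^{4/3}$.

*Proof:* For $v\ge1$ we have $1<v^-\le2\le v^+$ and $v^-+v^+=v^-v^+=4v$. Therefore
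$$
(1-v^-x)(1-v^+x)=1-v\sin^22\varphi,\qquad|1-v^-x|\le1.
$$
Part 1 and the first bound in part 2 follow by induction. So does the second bound, since both $v^+$ and $v^-\max\{1,|1-v^+x|\}$ are at most $4v$.

By part 1, the entries of $\mathbf v_n$ are the numbers $\sin^{-2}\psi_l$, where $\psi_l=(2l-1)\pi/(4n)$ and $l=1,\dots,n$. Use the identity $\sin^{-2}\psi=\sum_{p\in\mathbb Z}(\psi+p\pi)^{-2}$ and the subadditivity of $t^{2/3}$. The numbers $|\psi_l+p\pi|$ run once through the positive odd multiples of $\pi/(4n)$. Hence
$$
\sum_pv_p^{2/3}\le\Big(\frac{4n}\pi\Big)^{4/3}(1-2^{-4/3})\,\zeta(4/3)\le1.19\,(2n)^{4/3},
$$
where $\zeta(4/3)=\sum_{q\ge1}q^{-4/3}<3.601$. $\square$

**Theorem 3.6.** There are admissible designs with
$$
R\le1800\ \text{ (individual scales)},\qquad R\le1800\,\mu\ \text{ (common scale)}.
$$
After at most $6\Gamma^{1/8}\kappa^{5/8}$ rounds, their step-sizes follow $\bar\alpha$ and their noise scales are constant multiples of $\bar b$, with $\ell=\kappa$ in (13).

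*Proof:* **Step 1: The step-sizes.** Let $J$ be the least integer with $4^J\ge2\kappa(\Gamma\kappa)^{1/4}$. Stage $0$ consists of two steps of size $1/(2\kappa)$. For $1\le j<J$, stage $j$ consists of four copies of $\mathbf v_{2^{j-1}}/(2\kappa)$. The stages take
$$
k_0=2^{J+1}-2\le6\Gamma^{1/8}\kappa^{5/8}
$$
rounds. Afterwards, set $\alpha(k_0+k)=\bar\alpha(k)$.

For $c\in[1,\kappa]$, write $c=2\kappa\sin^2\varphi$ and put
$$
u_j(c)=\frac{4^jc}{2\kappa},\qquad M_j(c)=\min\{1,u_j^{-2}(c)\}.
$$
By Lemma 3.6, stage $j$ multiplies $P_k(c)$ by $\cos^4(2^j\varphi)$, and every initial part of a stage contributes a factor of modulus at most $1$. So for $k$ in stage $j$, and also for $k=k_0$ with $j=J$,
$$
|P_k(c)|\le\prod_{l<j}\cos^4(2^l\varphi)=\Big(\frac{\sin2^j\varphi}{2^j\sin\varphi}\Big)^4\le M_j(c).\tag{14}
$$
By part 3 of Lemma 3.6, the sum of $(\alpha(k)c)^{2/3}$ over stage $j$ is at most $4.76\,u_j^{2/3}(c)$. This also holds for $j=0$. With $q=4^{-2/3}$, we obtain
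$$
\begin{aligned}
W(c)&:=\sum_{j<J}\ \sum_{k\text{ in stage }j}\big(\alpha(k)cM_j(c)\big)^{2/3}\\
&\le4.76\sum_{j\in\mathbb Z}\min\{u_j(c),u_j^{-1}(c)\}^{2/3}
\le4.76\,\frac{1+q}{1-q}<11.03.
\end{aligned}\tag{15}
$$
Here the two-sided sum equals $(w+q/w)/(1-q)$ for some $w\in(q,1]$, and $w+q/w\le1+q$.

**Step 2: The noise scales.** Let $d_i=c_i$ for individual scales, and $d_i=1$ for a common scale. Set
$$
b_i(k)=\frac{12M_j^{1/3}(d_i)}{(\alpha(k)d_i)^{2/3}}\ \text{ in stage }j,
\qquad
b_i(k_0+k)=\frac{13M_J(d_i)}{d_i}\,\bar b(k).
$$
Since $d_i\le c_i$, we have $M_j(c_i)\le M_j(d_i)$. By (14), (15) and Lemma 3.5,
$$
\sum_k\frac{|P_k(c_i)|}{b_i(k)}\le\frac{W(d_i)}{12}+\frac1{13}<1.
$$
So the design is $\epsilon$-differentially private. The choice of $J$ gives $M_J^2(d_i)\Gamma\kappa\le1$, and hence
$$
d_i^2\Phi_i\le144\,W(d_i)+169\,M_J^2(d_i)\Gamma\kappa<1800.
$$
Both bounds now follow from (4). $\square$

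**Remark 3.4.** The bound $1800$ does not depend on $a$ or $\gamma$. We may therefore choose $a\lambda_2+\gamma>1/2$. The rate argument of [5, Theorem 3.5], applied to (3), then gives the mean-square rate $O(k^{2\gamma-1})$, which is the best rate obtained there.

The long steps do not cause exponential transients. The spectrum of $\mathcal L$ lies in $[0,2\kappa]$, so part 2 of Lemma 3.6 gives $\|P_k(\mathcal L)\|\le1$. It also shows that the noise of any round is amplified by a factor at most polynomial in $\Gamma\kappa$.

### E. Trade-off between monotonicity and accuracy

The bounds above match in the worst case.

**Theorem 3.7.** Let $\kappa\ge2$ be an integer. For each class of admissible designs in the table, take the infimum of $R$ over the class, and then the supremum over graphs that satisfy Assumption 2.1 and have degree ratio $\kappa$. The result has the following order, with absolute constants.

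| | Nondecreasing noises | Nonincreasing step-sizes | No monotonicity |
|---|---|---|---|
| Common scale | $\Theta(\kappa^3)$ | $\Theta(\kappa^3)$ | $\Theta(\kappa^2)$ |
| Individual scales | $\Theta(\kappa)$ | $\Theta(\kappa)$ | $\Theta(1)$ |

All six lower bounds hold on a single graph with weights $\pm1$ and $N=4(\kappa-1)$ agents.

*Proof:* The upper bounds follow from Theorems 3.5(a) and 3.6, with $a=2$ and $\gamma=1/4$, since $\mu\le\kappa^2$.

For the lower bounds, let $n=\kappa-1$. The graph $\mathcal G_n$ has agents $\mathsf u_l,\mathsf v_l,\mathsf w_l,\mathsf z_l$ for $l=1,\dots,n$. Join $\mathsf u_l$ to $\mathsf v_p$ with weight $-1$ whenever $p\le l$. Join $\mathsf u_l$ to $\mathsf w_l$, and $\mathsf w_l$ to $\mathsf z_l$, with weight $1$.

This graph is connected through $\mathsf v_1$. It is structurally balanced, with the agents $\mathsf v_l$ forming one camp. The degrees of $\mathsf u_l,\mathsf v_l,\mathsf w_l,\mathsf z_l$ are $l+1$, $n-l+1$, $2$ and $1$, respectively. Hence every integer from $1$ to $\kappa$ is a degree, and
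$$
\mu=\frac{\kappa(\kappa+1)}6+\frac32,\qquad\nu\ge\frac14.\tag{16}
$$
Theorem 3.1 gives the last column. Theorem 3.3 with $K=\kappa$ and Theorem 3.2 give the first column. Theorem 3.4 gives the middle entry for a common scale.

For the remaining entry, consider the agents of degree $1$, those of degree $2$, and those of degree at least $\kappa/2$. Each of these sets has at least $N/8$ members. Apply Theorem 3.4 to an agent with the smallest $\Phi_i$ in each set. In one of the sets, all agents then have $\Phi_i\ge\eta_2\kappa/2$. So $R\ge\eta_2\kappa/16$ by (4). $\square$

## IV. Numerical Example

This section evaluates the bounds on $\mathcal G_n$ with $\delta=\epsilon=1$. No simulation is involved.

Since $\mathrm{Var}(x^\star)=2R/N$ and $\kappa=N/4+1$, Theorem 3.7 gives the optimal variance as a function of the network size. With a common nondecreasing scale it is $\Theta(N^2)$, so larger networks in this family are less accurate. Allowing the common scale to decrease gives $\Theta(N)$. Individual nondecreasing scales give $\Theta(1)$, and unrestricted designs give $\Theta(1/N)$.

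For explicit values, take $n=999$, so that $N=3996$ and $\kappa=1000$. By (16), $\mu>166834$. Theorem 3.1 shows that every admissible design with a common scale and $\alpha(k)\le1/c_{\max}$ has $\mathrm{Var}(x^\star)>8\times10^4$. At the same privacy level, the design of Theorem 3.6 with individual scales has $\mathrm{Var}(x^\star)<0.91$.

## V. Conclusion

This paper determines the worst-case order of the best accuracy of algorithm (1) under pure differential privacy, in terms of the degree ratio $\kappa$. Nondecreasing noises cost a factor of order $\kappa$ even when the step-sizes are free, and nonincreasing step-sizes cost the same factor even when the noises are free. A common noise scale costs a further factor of order $\kappa^2$. A finite nonmonotone phase with individual scales removes both losses and still allows increasing noises afterwards. The sharp constants remain open, as does the optimal order for a common nondecreasing scale on an arbitrary given set of degrees.
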